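# How often can a steepest descent path traverse regions of non-convexity? A polynomial bound for polynomial objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the continuous steepest descent path, that is, a solution of
$$\frac{dx}{dt}=-\nabla f(x),$$
when $f$ is a real polynomial of degree at most $d\ge2$ in $n$ variables. We prove that the path either lies in a given algebraic hypersurface of degree at most $d$ or meets it at most $d^{c(n)}$ times. The exponent depends only on $n$. The coefficients, the starting point and the duration play no part. In fixed dimension the path therefore traverses only polynomially many regions of non-convexity, and an example shows that order $d^n$ traversals can occur. The path also has polynomially bounded total curvature, and a piece of unit diameter can be approximated within $\varepsilon$ by $(d\log(1/\varepsilon))^{O_n(1)}$ polynomial arcs.

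Keywords: Non-convex optimization, continuous steepest descent path (CSDP), polynomial objective, non-oscillation, Bézout bound, curvilinear approximation.

## 1 Introduction and overview of the paper

Bartholomew-Biggs, Beddiaf and Christianson [1], building on work of Behrman [3], study minimization methods with two modes. Where the Hessian is positive definite they try a Newton step. Elsewhere they search along a curve that approximates the continuous steepest descent path (CSDP). The appeal of this path is that it should cross a non-convex region without the zig-zags of ordinary steepest descent, which multiply as the conditioning worsens.

This raises a question about the path itself. How often can it zig-zag, and how often can it leave a convex region and have to traverse another non-convex one? Can bad conditioning make these numbers arbitrarily large? For polynomial objectives we show that it cannot.

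**Main result (Theorem 6.1).** *For every $n$ there is a number $c(n)$ with the following property. Let $f$ and $h$ be real polynomials in $n$ variables of degree at most $d$, where $d\ge2$, and let $\dot x=-\nabla f(x)$ on any interval of time. Then $h(x(t))$ either vanishes identically or has at most $d^{c(n)}$ zeros.*

Thus, as far as counting intersections goes, a CSDP behaves like an algebraic curve, although it is usually transcendental.

The scope of the result should be understood from the start. It concerns the exact path of a polynomial, and it is not an iteration bound for the algorithms of [1]. The bound is polynomial in the degree when the dimension is fixed. Our exponent $c(n)$ is computable but very large, whereas the lower bound we prove for it is $n$.

Section 2 reviews earlier work and gives the lower bound. Section 3 collects estimates for semialgebraic functions. Sections 4 and 5 analyse the motion of a path near a set of lower dimension. The main result and its consequences are proved in Section 6, and Section 7 contains conclusions.

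## 2 Steepest descent paths and non-convex regions

Bounded gradient paths of analytic functions have finite length, by a theorem of Łojasiewicz which Kurdyka [8] extended to o-minimal structures. D'Acunto and Kurdyka [5] bound the length inside a ball in terms of the degree of a polynomial objective. Length, however, does not control small oscillations.

Kurdyka, Mostowski and Parusiński [9] proved Thom's conjecture that the secants of a convergent path have a limit. They also recorded the stronger *finiteness conjecture* of Kurdyka and Moussu, that a path enters any subanalytic set only finitely often. The planar case is in [9], and Sanz [12] treated a case in dimension three. Recent preprints give proofs of non-oscillation for analytic objectives [15] and for definable ones [16]. Finiteness for each path does not say how large the number can be, and we know of no earlier polynomial bound in general dimension. Our proof does not use these preprints.

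For general polynomial vector fields, Novikov and Yakovenko [10] bound the number of intersections, but their bound depends on the sizes of the coefficients and of the piece of trajectory. Some such dependence is unavoidable, as a rotation of the plane shows. Khovanskii's bounds [7] are independent of coefficients, but require a Pfaffian structure such as a triangular system of equations.

We first show that many traversals really do occur. The example is a variant of Nesterov's Chebyshev–Rosenbrock valley (see [6]).

**Theorem 2.1:** *Fix $n$. For all large $d$, some polynomial of degree at most $d$ has a CSDP which passes at least $\frac17\lfloor d/2\rfloor^n$ times from a point where the Hessian is positive definite to a point where it has a negative eigenvalue.*

*Proof.* Put $m=\lfloor d/2\rfloor$ and $\nu=m^n$, and let $T_m$ be the Chebyshev polynomial. Define
$$r_i=x_{i+1}-T_m(x_i)\quad(i<n),\qquad \phi=-x_1+\frac{T_m(x_n)}{2\nu},\qquad f=\phi+\frac\lambda2|r|^2 .$$
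Let $s$ be arc length on the curve $r=0$, and consider $x_1=\cos\vartheta\in[-\frac12,\frac12]$. Then $\phi_s=-w/\sqrt S$, where
$$w=1-\frac{\sin\nu\vartheta}{2\sin\vartheta}>0,\qquad S=\sum_{i=1}^nT'_{m^{i-1}}(x_1)^2 .$$
On $\nu/3+O(1)$ consecutive intervals, $\log w$ alternately rises and falls by at least $\log3$. The polynomial $S$ has degree below $2m^{n-1}$ and lies between $1$ and $2n\nu^2$, so $\log S$ has total variation $o(\nu)$. Hence $\phi_{ss}$ changes sign at least $\nu/3-o(\nu)$ times.

Start on the curve at $x_1=-\frac12$. With $z=\lambda r$ and $J=r'$, the path satisfies
$$\dot x=-\nabla\phi-J^Tz,\qquad \lambda^{-1}\dot z=-J\nabla\phi-JJ^Tz .$$
The matrix $JJ^T$ is positive definite. By Tikhonov's theorem [13], as $\lambda\to\infty$ the pair $(x,z)$ converges at each fixed positive time to the solution of the reduced system. In that system $z=-(JJ^T)^{-1}J\nabla\phi$, and $x$ descends $\phi$ along the curve, reaching $x_1=\frac12$ in finite time.

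The Hessian of $f$ is $\lambda J^TJ+\nabla^2\phi+\sum z_i\nabla^2r_i$. Its least eigenvalue therefore tends to the value of the last two terms on the unit tangent, which is $\phi_{ss}$. It remains to take $\lambda$ large. ∎

## 3 Semialgebraic estimates

A set has *complexity* at most $D$ if it is defined by a Boolean combination of sign conditions on at most $D$ polynomials of degree at most $D$. The coefficients are unrestricted. The complexity of a function is that of its graph.

Fix $n$, and let $D\ge2$ bound the complexity of the given data. We use the following terms.

- A number is *moderate* if it is at most $D^c$, with $c$ depending only on $n$. The letter $C$ denotes moderate numbers.
- *Bounded* means bounded by a moderate number.
- A set or function is *tame* if its complexity is moderate.
- A set is *thin* if it is closed and tame and has empty interior.

We use the standard complexity bounds for quantifier elimination and cylindrical decomposition [2], always in a number of variables that depends only on $n$. A first-order formula of fixed length in tame sets defines a tame set. Moderately many tame sets have a compatible cylindrical decomposition into moderately many connected tame cells.

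In particular, points can be selected tamely from the non-empty fibres of a tame set. Also, moderately many tame functions are analytic and of locally constant sign outside one thin set. A sum of moderately many tame functions need not be tame, and we never assume that it is.

The first lemma is of a kind familiar from Lipschitz stratification [11]. We need its constant to be moderate.

**Lemma 3.1:** *For a tame function $z$ on $\mathbb R^m$ there is a thin set $Z$ outside which*
$$|\nabla z(q)|\le C|z(q)|/\operatorname{dist}(q,Z).$$

*Proof.* The graph satisfies a non-trivial polynomial equation $\sum_ja_j(q)z^j=0$ of moderate degree. For each non-zero $a_j$ and each coordinate vector $e_i$, put into $Z$ the closure of the set of $q$ such that $a_j(q+\sqrt{-1}\,se_i)=0$ for some real $s$. This set is thin. Factorizing $a_j$ in the $i$th variable gives $|\partial_i\log|a_j||\le C/\operatorname{dist}(q,Z)$.

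Enlarge $Z$ so that, outside it, $z$ is analytic and the following are locally constant: the ordering of the numbers $|a_jz^j|$, the sign of $z$, and (where $z\ne0$) the signs of $\partial_i\log|z|$ and $\partial_i^2\log|z|$.

Suppose $z(q)\ne0$, and put $\ell=\operatorname{dist}(q,Z)$. The two largest of the numbers $|a_jz^j|$ have a moderate ratio. Hence $\log|z|$ varies by at most $C$ on the segment $q+[-\ell/2,\ell/2]e_i$. The modulus of its derivative is monotone there, and so is at most $C/\ell$ at the midpoint. ∎

A *gauge* on $\mathbb R^m$ is a family of seminorms
$$\omega(v)=\max_{l\le m}|\nabla\beta_l(q)\cdot v|,$$
defined for $q$ outside a thin set, whose *components* $\beta_l$ are bounded tame functions.

One gauge dominates the differentials of any moderate collection of bounded tame functions. To see this, choose on each cell a basis of greatest volume among their gradients. By Cramer's rule the other gradients have coefficients at most $1$ in this basis, so it suffices to multiply the chosen functions by $m$. We may therefore merge moderately many gauges into one, and absorb moderate factors in it.

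Now let $\mathcal S$ be a tame analytic manifold of pairs $(q,u)$, on which $u$ is bounded and $q\in\mathbb R^m$ is a submersion. For a function $Q$ on $\mathcal S$, let $\nabla_SQ$ be its gradient along the fibre $q=\text{const}$. Define $\partial Q$ by requiring
$$\dot Q=\partial Q\cdot\dot q+\nabla_SQ\cdot\dot u$$
along every curve in $\mathcal S$. Part (a) below is a quantitative form of Verdier's condition [14].

**Lemma 3.2:** *Let $Q$ be tame and analytic on $\mathcal S$. There is a thin set $Z$ such that the following hold on all fibres with $q\notin Z$.*

*(a) $|\partial Q|\le C(|Q|+|\nabla_SQ|)/\operatorname{dist}(q,Z)$.*

*(b) If $Q$ is bounded, there is a gauge with $|\partial Q\cdot v|\le(1+|\nabla_SQ|)\,\omega(v)$ for all $v$.*

*Proof.* Along a tame section $u(q)$ we have, outside a thin set,
$$\partial Q\cdot v=\nabla[Q(q,u(q))]\cdot v-\nabla_SQ\cdot u'(q)v. \tag{1}$$
So Lemma 3.1 gives (a) along the section.

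Let $\xi(q)$ be the supremum of $|\partial Q|/(|Q|+|\nabla_SQ|)$ on the fibre, with $0/0=0$. Suppose that $\xi$ were infinite on a ball. Then sections of fixed complexity would make the ratio arbitrarily large throughout the ball. But a thin set of fixed complexity misses some smaller ball of fixed radius, which is a contradiction. So $\xi$ is finite outside a thin set, and a section attaining at least $\xi/2$ proves (a).

For (b), part (a) shows that the vectors $\partial Q/(1+|\nabla_SQ|)$ over each $q\notin Z$ form a relatively compact set. Choose at most $m$ tame sections $u_i(q)$ giving a basis of their span with at least half the supremal volume. Every vector of the set has coefficients at most $2$ in this basis. By (1), it is enough for $\omega$ to dominate a moderate multiple of the differentials of $Q(q,u_i(q))$ and of the coordinates of $u_i(q)$. ∎

## 4 Motion in spheres and caps

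From now on $f$ is a polynomial of moderate degree. We consider compact pieces of *generic* paths. These meet each of the finitely many thin subsets of $\mathbb R^n$ that we construct at only finitely many times, and miss those of codimension at least two. Since paths are analytic, almost every starting point gives a generic path. Differential inequalities may fail at finitely many times.

Let $b:P\to\mathbb R^n$ be tame and analytic on an open set $P\subset\mathbb R^k$. Assume that its first $k$ coordinates are those of $p$, and that the entries of $b'$ are at most $1$ in modulus. We write
$$x=b(p)+Ru$$
in either of two *frames*, each of which defines a manifold $\mathcal S$.

- In the *sphere frame*, $q=(p,\rho)$ and $R=\rho>0$. The fibre is given by $b'^Tu=0$ and $|u|=1$.
- In a *cap frame*, $q=p$ and $R(p)>0$ is a given tame function, considered where it is analytic and $|\nabla R|<1$. The fibre is given by
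$$b'^Tu+\tfrac12(|u|^2-1)\nabla R=0,\qquad |u|<2. \tag{2}$$

The rim $|u|=1$ of a cap is exactly the fibre of the sphere frame over $(p,R(p))$.

Let $A$ be the derivative of $x$ with respect to $q$ at fixed $u$. It equals $(b',u)$ for spheres and $b'+u\nabla R^T$ for caps. Differentiating the equations of the fibres gives
$$A^T\dot u=-T\dot q ,$$
where $T$ is the symmetric matrix $(u\cdot b'')\oplus0$ for spheres and $u\cdot b''+\frac12(|u|^2-1)\nabla^2R$ for caps. In particular, the columns of $A$ span the normal space of the fibre.

The matrix $G=A^TA$ equals $b'^Tb'\oplus1$ for spheres and, by (2), $b'^Tb'+\nabla R\nabla R^T$ for caps. In both cases $G\succeq I$ and $G$ *does not depend on $u$*. This is the reason for the shape of the caps. Since $b'$ and $\nabla R$ are bounded, some gauge on $P$ dominates $|Tv|$. We take all later gauges large enough to do so.

Put
$$F(q,u)=f(b+Ru),\qquad g=|\nabla_SF|/R^2 .$$
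Projecting $A\dot q+R\dot u=-\nabla f$ onto the fibre shows that the tangential part of $\dot u$ is $-\nabla_SF/R^2$. Thus $g$ is the speed along the fibre, and
$$\dot Q=\partial Q\cdot\dot q-R^{-2}\nabla_SQ\cdot\nabla_SF,\qquad |\dot u|\le g+|T\dot q|. \tag{3}$$
The normal projection gives $A^T\nabla f=-(G-RT)\dot q$. Also $\partial F\cdot v=\nabla f\cdot A(v-RG^{-1}Tv)$. Hence
$$\partial F=-G\dot q+R(2I-RTG^{-1})T\dot q. \tag{4}$$

We say that a statement holds *at admissible points* if there are a thin set $Z$, a gauge $\omega$ and a moderate $K$ such that it holds whenever
$$|u|\le1,\qquad \operatorname{dist}(q,Z)\ge R/4,\qquad KR\,\omega(v)\le|v|\ \text{ for all }v.$$
Each statement below remains true when $Z$, $\omega$ and $K$ are enlarged.

For a tame function $c(q)$, put
$$X_c=-G^{-1}\nabla c,\qquad e_c=|F-c|/R^2 .$$
By (4) and Lemma 3.2(a) applied to $F-c$, at admissible points
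$$|\dot q-X_c|\le KR\,(e_c+g+|T\dot q|). \tag{5}$$
Consequently, given a gauge $\omega_1$ and a moderate $C_1$, at admissible points with $e_c\le C_1g$ we have
$$|\omega_1(\dot q)-\omega_1(X_c)|\le\tfrac18\bigl(g+\omega_1(\dot q)\bigr). \tag{6}$$
Also, by (3) and Lemma 3.2(b), a bounded tame function $\beta(x)$ satisfies at admissible points
$$|\dot\beta|\le(1+R|\nabla\beta|)\bigl(g+\omega(\dot q)\bigr). \tag{7}$$

The next lemma adapts the valley-line argument of [5] to moving fibres.

**Lemma 4.1:** *In either frame there are moderately many tame functions $c_j(q)$, and a sum $\Phi$ of moderately many bounded tame functions of $(q,u)$, continuous for $q\notin Z$, such that at admissible points*
$$\min_je_{c_j}\le2ng,\qquad g\le-\dot\Phi+\omega(\dot q). \tag{8}$$

*Proof.* For each value $\lambda$ taken by $F$ on the part $|u|\le1$ of the fibre, select a point $u(q,\lambda)$ of that part which minimizes $|\nabla_SF|$ subject to $F=\lambda$. Call the minimum $\varphi(q,\lambda)$.

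Cut the range of $\lambda$ at tame values $c_j(q)$. We can arrange that on each resulting cell $u$ is analytic, $\varphi$ is monotone in $\lambda$, and a fixed coordinate $u_i$ has the $\lambda$-derivative of largest modulus, with constant sign. Since $\nabla_SF\cdot u_\lambda=1$, one of the functions $\theta=\pm nu_i$ satisfies $\theta_\lambda\ge1/\varphi$.

Let $c$ be the end of the interval at which $\varphi$ is smaller. Integrating $\theta_\lambda$ from $c$ gives $|\lambda-c|\le2n\varphi(q,\lambda)$. This proves the first inequality.

The bounded function $\Theta=\theta(q,F)$ has $\mu:=|\nabla_S\Theta|\ge1$. By (3) and Lemma 3.2(b), there is a gauge $\omega_1$ with
$$\dot\Theta\le\mu(w-g),\qquad w=\omega_1(\dot q).$$
Put $\kappa(q)=\omega_1(X_c)$. By (6), $|w-\kappa|\le(g+w)/8$.

Subdivide the cell according to the sign of $R^2\kappa\theta_\lambda-1$. On each new cell $a(q)<\lambda<a'(q)$, take $\psi=\theta$ or $\psi=(\lambda-a)/(R^2\kappa)$, so that
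$$\psi_\lambda=\min\{\theta_\lambda,\ 1/(R^2\kappa)\}.$$
As a function of $(q,\theta)$, $\psi$ is bounded and tame, and $0<\psi_\theta\le1$. Lemma 3.2(b), with $\theta$ as the fibre variable, gives a gauge $\omega_2$ such that
$$\frac{d}{dt}\psi(q,F)\le\omega_2(\dot q)+\bar\mu(w-g),\qquad \bar\mu=\min\{\mu,g/\kappa\}.$$

If $g\ge2w$, then $\kappa\le g$, so $\bar\mu\ge1$ and $\bar\mu(w-g)\le-g/2$. If $g<2w$, then $\kappa\ge w/2$, so $\bar\mu\le4$ and $\bar\mu(w-g)\le5w-g/2$.

Extend $\psi$ to $\lambda\le a$ and $\lambda\ge a'$ by its limits at the two ends. These limits are bounded tame functions of $q$, so a gauge dominates their differentials. The extension is continuous for $q$ outside a thin set, because $\psi$ is monotone in $\lambda$.

Let $\Phi$ be twice the sum of all the extended functions $\psi(q,F)$. The second inequality follows whenever $F$ lies inside one of the intervals. The points at which $F$ equals an end value and $g>0$ lie in a thin set, which a generic path meets finitely often. If $F$ stays equal to an end value with $g=0$, every term of $\Phi$ depends only on $q$ and the inequality is immediate. ∎

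The next lemma provides surfaces that can be crossed in only one direction.

**Lemma 4.2:** *Let $c(q)<c'(q)$ be tame and let $C_1\ge1$ be moderate. Put*
$$\gamma=\frac{c'-c}{R^2},\qquad Q=\frac{F-c}{c'-c}.$$
*Then $\dot Q<0$ at admissible points where $0<Q<1$ and $\omega(X_c)<\gamma\le C_1g$.*

*Proof.* Here $|\nabla_SQ|=g/\gamma\ge1/C_1$. By (3) and Lemma 3.2(b), some gauge $\omega_1$ gives $\dot Q\le(g/\gamma)(\omega_1(\dot q)-g)$. Take $\omega\ge2C_1\omega_1$, so that $\omega_1(X_c)<g/2$. Since $e_c\le C_1g$, inequality (6) gives $\omega_1(\dot q)<g$. ∎

## 5 Paths near a set of lower dimension

**Theorem 5.1:** *Let $M\subset\mathbb R^n$ be tame, of dimension $k\le n-2$, and let $\beta$ be a bounded tame function. There is a moderate $C$ such that almost every path satisfies*
$$\int I\,dt\le C,\qquad\text{where}\quad I=\frac{|\dot\beta|}{1+\operatorname{dist}(x,M)\,|\nabla\beta|}.$$

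Jumps of $\beta$ are not counted, and $I=0$ if $M$ is empty.

The proof is by induction on $k$. We shall divide the points close to $M$ into moderately many types. We then show that, apart from errors controlled by the induction, a path cannot accumulate a unit of $\int I\,dt$ and return to the same type.

The integrand for a union of sets is at most the sum of the separate integrands. Apart from a set of lower dimension, $M$ is a union of moderately many graphs of the kind used in Section 4. To obtain them, decompose $M$ and project each piece onto the coordinate plane on which its tangent plane has the largest projection. So we may assume that $M=b(P)$.

In Sections 5.1–5.3 we construct moderately many tame objects on $P$, independent of the path. We then fix a thin set $Z\supset\partial P$. Outside $Z$ these objects are to be analytic and to obey Lemma 3.1, as are their first derivatives, and all signs and choices are to be locally constant.

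Write $\ell(p)=\operatorname{dist}(p,Z)$, which is infinite if $Z$ is empty. We work where
$$\rho\le\eta\,\ell(p). \tag{9}$$
The moderate number $1/\eta$ is chosen *after* the objects. Hence each of our gauges on $P$ makes $\rho\,\omega(v)/|v|$ as small as we require. Likewise, each of our positive functions changes by a factor as near $1$ as we require when $p$ moves a distance $O(\rho)$.

A gauge on $P$ acts on vectors in $(p,\rho)$-space through their $p$-components.

### 5.1 Necks

Apply Lemma 4.1 to the sphere frame, and list the distinct values as $c_1<\dots<c_N$. Put $X_j=X_{c_j}$ and
$$\gamma_j=\frac{c_{j+1}-c_j}{\rho^2},\qquad Q_j=\frac{F-c_j}{c_{j+1}-c_j}.$$
We call the interval from $c_j$ to $c_{j+1}$ *gap $j$*. If $\frac14\le Q_j\le\frac34$, then (8) gives $\gamma_j\le8ng$, so Lemma 4.2 applies.

We obtain a thin set $Z_0$, a gauge $\Omega$ in $(p,\rho)$, and a moderate $K\ge\max\{N,2n,\sup|\Phi|\}$. At admissible points, (5) holds for each $c_j$, and
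$$g\le-\dot\Phi+\Omega(\dot q),\qquad I\le g+\Omega(\dot q), \tag{10}$$
$$\dot Q_j<0\quad\text{if }\ \tfrac14\le Q_j\le\tfrac34\ \text{ and }\ \gamma_j>\Omega(X_j). \tag{11}$$
The bound on $I$ comes from (7), since $\rho$ will be the distance to $M$.

Set $\epsilon=1/(128K^2)$. Let $\sigma$ be the component of $\Omega$ whose $\rho$-derivative has largest modulus. Cylindrical decomposition gives tame functions
$$0=R_0<R_1(p)<\dots<R_{i_*}=\infty$$
such that each region $R_i<\rho<R_{i+1}$ avoids $Z_0$. We arrange that on each region the choice of $\sigma$ is fixed, and that all of
$$\sigma_\rho,\qquad \rho|\sigma_\rho|-\epsilon,\qquad X_j\cdot\nabla\sigma,\qquad \gamma_j-\Omega(X_j)$$
have constant sign. A gap is *wide* if the last sign is positive.

If $\rho|\sigma_\rho|>\epsilon$, then $\log(R_{i+1}/R_i)$ is moderate, because $\sigma$ is bounded. Otherwise we call the set $2R_i\le\rho\le R_{i+1}/2$ a *neck*.

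There is a gauge $\omega$ on $P$ such that, in a neck, the function $a=\sigma$ satisfies
$$\Omega(v)\le|\nabla a\cdot v|+\omega(v),\qquad \rho|\nabla a|\le2\epsilon,\qquad \rho\,\omega(v)\le\epsilon|v|. \tag{12}$$
This is clear if $\sigma_\rho=0$, since the components of $\Omega$ then depend only on $p$.

Otherwise use $(p,\sigma)$ as coordinates. The components of $\Omega$ have $\sigma$-derivatives at most $1$ in modulus, so Lemma 3.2(b) gives the first inequality. Lemma 3.2(a), applied to $\rho(p,\sigma)$, gives $|\partial_p\rho|\le C(\rho+1/|\sigma_\rho|)/\ell$. Hence $|\partial_p\sigma|\le C/\ell$ at fixed $\rho$. The other two inequalities now follow from (9).

By (9) and (12), all points of a neck are admissible.

### 5.2 Zones

Select some of the gaps, and in each of them a level $Q_j=\lambda_j\in[\frac14,\frac34]$. These levels divide the neck into *zones*. Each zone contains one or more consecutive values $c_j$.

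Suppose that a piece of path lies in one zone, and that along it a function $a(p,\rho)$ satisfies (12). Suppose also that every unselected gap satisfies
$$\gamma_j\le|X_j\cdot\nabla a|+\omega(X_j). \tag{13}$$
Finally, suppose that $\varsigma X_l\cdot\nabla a\ge0$ for some fixed $c_l$ of the zone and some fixed sign $\varsigma=\pm1$. We claim that
$$g+|\dot a|\le-2\dot\Phi+4\varsigma\dot a+3\,\omega(\dot p). \tag{14}$$

To prove this, write $w=\omega(\dot p)$, and let $\Gamma$ be the sum of the $\gamma_j$ inside the zone. By the first part of (8), every $c_j$ of the zone has $e_{c_j}\le3Kg+\Gamma$. So (5) gives
$$|\dot q-X_j|\le\rho Y,\qquad Y=K(4Kg+\Gamma+w).$$
By (12) and (13), $\Gamma\le K(|\dot a|+w+3\epsilon Y)$. It follows that $Y\le8K^2(g+|\dot a|+w)$, and hence
$$|\dot a-X_l\cdot\nabla a|\le2\epsilon Y\le\tfrac18(g+|\dot a|+w).$$
The sign condition now gives $|\dot a|\le\varsigma\dot a+\frac14(g+|\dot a|+w)$. On the other hand, (10) and (12) give $g+|\dot a|\le-\dot\Phi+2|\dot a|+w$. Combining these two inequalities proves (14).

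### 5.3 Sealing the inner end of a neck

A path might leave a neck at its inner end and come back in a higher zone. We prevent this by continuing the levels across a cap.

Consider a neck with $R_i>0$, and put $a=\epsilon\log(\rho/R_i(p))$. Choose a moderate integer $L$ with $\epsilon L\log2>2K$.

For fixed $p$, at most $N_1$ values of $\rho$ cut the neck into intervals on which all the functions
$$X_j\cdot\nabla a,\qquad \gamma_j-|X_j\cdot\nabla a|-\omega(X_j) \tag{15}$$
have constant sign. The moderate number $N_1$ *does not depend on the gauge $\omega$*, because at fixed $p$ a gauge enters only through $k^2$ real coefficients. We are therefore still free to enlarge $\omega$.

Choose a moderate integer $m_0>(2L+1)(N_1+1)$, so large that $R_{i+1}\le4^{m_0}R_i$ in every region where $\rho|\sigma_\rho|>\epsilon$. The *scales* are the functions $2^mR_i$ with $|m|\le m_0$ and $0<R_i<\infty$. We enlarge $\omega$ in three ways.

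First, we make (12) hold for the present $a$ on the part $\rho\le2^{m_0}R_i$ of each neck. The components of $\Omega$ have derivative at most $\epsilon$ with respect to $\log\rho$. So it suffices to apply Lemma 3.2(b) on each dyadic range, with fibre variable $\rho/(2^mR_i)$.

Second, we make $\omega$ serve in (7) and (8) for the cap frame of every scale. Let $N'$ bound the number of values supplied by Lemma 4.1 in any of these frames.

Third, we make $\omega$ serve in Lemma 4.2 for the cap frame of each scale $R$ lying in a neck, with
$$c=c_j(p,R(p)),\qquad c'=c_{j+1}(p,R(p)),\qquad C_1=8nN'.$$

The gauge $\omega$ is now fixed. Suppose that $R_{i+1}>4^{m_0}R_i$. By the choice of $m_0$, there is a *block*
$$R\le\rho\le4^LR,\qquad R=2^mR_i,\qquad 1\le m\le m_0-2L,$$
on which the functions (15) have constant sign. Call gap $j$ *sealed* if the second of them is positive. Unsealed gaps satisfy (13) on the block. By (12), sealed gaps are wide, and this holds throughout the neck.

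For a sealed gap, replace $Q_j$ on $\rho\le R$ by the function $Q$ of Lemma 4.2 for the cap frame of $R$. The two functions agree on the rim. Call the combined function $\widehat Q_j$.

Among $N'+1$ equally spaced numbers from $\frac14$ to $\frac34$, some $\lambda_j$ gives a level at distance at least $(c'-c)/(4N')$ from all the values that Lemma 4.1 supplies for this cap. On that level, (8) gives $\gamma\le C_1g$.

It remains to check the other hypothesis of Lemma 4.2. Write $X_j=(X^p,X^\rho)$ at the point $(p,R(p))$. The chain rule gives
$$(b'^Tb'+\nabla R\nabla R^T)(X_c-X^p)=(X^\rho-\nabla R\cdot X^p)\nabla R .$$
Hence $|X_c-X^p|\le R|X_j\cdot\nabla a|/\epsilon$. Provided that $R\le4\eta\ell$, the cap is admissible and $R\,\omega(v)\le\epsilon|v|$. Then
$$\omega(X_c)\le\omega(X_j)+|X_j\cdot\nabla a|<\gamma_j .$$

So Lemma 4.2 applies inside the cap, and (11) applies outside it. On the rim both derivatives are negative. Thus, while $\rho\le R_{i+1}/2$ and $R\le4\eta\ell$, *the level $\widehat Q_j=\lambda_j$ can only be crossed downwards*.

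### 5.4 Reduction to returning arcs

Now fix $Z$ and $\eta$, and put
$$M'=\overline M\cap(Z\times\mathbb R^{n-k}).$$
This set has dimension less than $k$. Let
$$\chi=\min\{1,\ \operatorname{dist}(x,M)/\operatorname{dist}(x,M')\},\qquad \eta'=\eta/(4n).$$

The times at which $\chi\ge\eta'$ contribute a moderate amount to $\int I\,dt$, by induction. Also $|\nabla\chi|\le2/\operatorname{dist}(x,M')$, so by induction $\chi$ has moderate variation. The remaining times are therefore covered by moderately many intervals on which $\chi\le2\eta'$. Consider one such interval.

Here a nearest point of $\overline M$ to $x$ has the form $b(p)$ with $p\notin Z$. With $\rho=|x-b(p)|$ we have $\operatorname{dist}(x,M')\le\rho+n\ell(p)$, so (9) holds. Since $|b''|\le C/\ell$, the nearest point is unique, and it is analytic in $x$ with bounded derivative. A generic path has $\rho>0$. We thus have sphere coordinates, and $p$ stays in one component of $P\setminus Z$.

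We also have cap coordinates $(\tilde p,u)$ for every scale with $\rho\le\frac32R(p)$ and $R(p)\le3\eta\ell(p)$. Indeed, (2) reads
$$b'^T(x-b)+(|x-b|^2-R^2)\nabla R/(2R)=0,$$
with $b$ and $R$ evaluated at $\tilde p$. At $\tilde p=p$ the left side is $O(C\eta R)$. On the ball $|\tilde p-p|\le R$ its Jacobian is $-b'(p)^Tb'(p)+O(C\eta)$. So the ball contains a unique solution, which is analytic in $x$ with bounded derivative, and
$$|u|=\rho/R(p)+O(C\eta).$$
Moreover $|u|=1$ exactly when $\rho=R(p)$, and then $\tilde p=p$. By continuity, $|u|\le1$ exactly when $\rho\le R(p)$.

Let $W(t)$ be the sum of the following quantities:

- $\omega(\dot p)$;
- $\omega(\dot{\tilde p})$, for each scale whose cap coordinates are defined;
- $|\frac d{dt}\min\{1,R/\ell\}|$, for each scale.

Each is controlled by the derivatives of bounded tame functions of $x$ whose gradients are at most $C/\ell\le C/\operatorname{dist}(x,M')$. By induction, $\int W\,dt$ is moderate.

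Let $1/\delta$ be a sufficiently large moderate number. The *type* of a point records:

- the position of $\rho$ among the scales;
- the signs of all $Q_j-\frac12$ and $\widehat Q_j-\lambda_j$;
- the values, rounded down to a multiple of $\delta$, of $\sigma$ and of every term of every $\Phi$, for the sphere frame and for all the cap frames.

It also records which of these quantities are undefined. These are moderately many tame conditions on $x\in\mathbb R^n$, so there are only moderately many types.

Cut the interval into moderately many parts with $\int W\,dt\le\delta$. Suppose that on one part $\int I\,dt$ exceeds the number of types. Then that part contains an arc whose ends have the same type and on which $\int I\,dt\ge1$. It remains to show that no such arc exists.

### 5.5 Excluding returning arcs

Suppose that $\rho\ge R/2$ somewhere on the arc, for some scale $R$. Then (9) and $\int W\,dt\le\delta$ give $R\le3\eta\ell$ on the whole arc. So the cap frame of $R$ is available and admissible whenever $\rho\le R$.

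Let $R^+$ be the least scale, or $\infty$, such that $\rho\le R^+$ on the whole arc. Let $R^-$ be the preceding scale, or $0$. The arc has a point with $\rho>R^-$. There are three cases.

*Case 1: $R^-\ge R^+/2$.* Use the cap frame of $R^+$. The ends have the same type, so (8) gives $\int g\,dt\le C\delta$. By (3), $u$ moves by at most $C\delta$, so $\rho\ge R^+/4$ throughout. Then (7) gives $\int I\,dt\le C\delta<1$.

If Case 1 fails, then $R^-=2^{m_0}R_i$ and $R^+=2^{-m_0}R_{i+1}$ for some $i$. By the choice of $m_0$, the corresponding region contains a neck.

*Case 2: the arc stays in this neck.* Select the wide gaps, with $\lambda_j=\frac12$. By (11), their levels can only be crossed downwards. The ends have the same type, so these levels are not crossed at all, and the arc lies in one zone.

The other gaps satisfy (13) with $a=\sigma$, by (12). Hence (14) applies. Together with (10) and (12) it gives
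$$\int I\,dt\le2|\Delta\Phi|+4|\Delta\sigma|+4\delta\le C\delta<1,$$
where $\Delta$ denotes the change between the ends.

*Case 3: the arc has a point with $\rho<2R_i$.* Then it has points on both sides of the block $R\le\rho\le4^LR$. Select the sealed gaps. As in Case 2, the levels $\widehat Q_j=\lambda_j$ are never crossed. So all visits to the block take place in the same zone. On all of them (14) holds with $a=\epsilon\log(\rho/R_i)$ and with the same sign $\varsigma$.

The two ends of the arc have the same position relative to the middle scale $2^LR$. The arc therefore traverses one half of the block in both directions. On one of these traversals,
$$\varsigma\Delta a=-\epsilon L\log2<-2K .$$
Integrating (14) over it gives $0\le4K-8K+3\delta$, which is false.

This completes the proof of Theorem 5.1. ∎

## 6 Counting the traversals

**Theorem 6.1:** *For every $n$ there is a number $c(n)$ such that, if $f$ and $h$ are real polynomials in $n$ variables of degree at most $d\ge2$, and $\dot x=-\nabla f(x)$ on an interval, then $h(x(t))$ vanishes identically or has at most $d^{c(n)}$ zeros.*

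*Proof.* For $\tau>0$ put $\beta=h/\sqrt{h^2+\tau^2}$. Its complexity is $O(d)$, whatever $\tau$ may be. Lemma 3.1 gives a thin set $Z$ with $\operatorname{dist}(x,Z)|\nabla\beta|\le C$.

Add a variable $x_{n+1}$ on which neither $f$ nor $\beta$ depends. Apply Theorem 5.1 in $\mathbb R^{n+1}$ to $M=Z\times\{0\}$, which has codimension at least two. The integrand is now a continuous function of $x$. So the bound extends from almost every path to every compact piece of every path. Taking $x_{n+1}=0$, we find
$$\int|\dot\beta|\,dt\le C,$$
with $C$ independent of $\tau$.

If $h(x(t))$ is not identically zero, its zeros are isolated. Between two consecutive zeros, $\max|\beta|$ tends to $1$ as $\tau\to0$. Hence there are at most $C+1$ zeros. Since $d\ge2$, this is at most $d^{c(n)}$ for a suitable $c(n)$. ∎

**Note.** The exponent is computable. The proof uses a number of nested eliminations and decompositions that depends only on $n$, and each has an explicit complexity bound [2].

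Below, $c'(n)$ denotes another exponent depending only on $n$.

**Theorem 6.2:** *Let $f$ be a polynomial of degree at most $d\ge2$. Along any non-constant CSDP:*

*(a) the inertia of the Hessian changes at most $d^{c'(n)}$ times, so that the path traverses at most $d^{c'(n)}$ regions of non-convexity;*

*(b) the times at which the Hessian has a negative eigenvalue, while the gradient is orthogonal to all eigenvectors with negative eigenvalues, form at most $d^{c'(n)}$ points and intervals;*

*(c) the total curvature is at most $\pi d^{c(n)}$.*

The situation in (b) is the one excluded, for the iterates of the algorithm, by Assumption 3 of [1].

*Proof.* The sets in (a) and (b) are tame, so we may apply Theorem 6.1 to each of their defining polynomials. For (c), Crofton's formula on the sphere says that the length of the curve of unit tangents is $\pi$ times the mean, over unit vectors $\xi$, of the number of zeros of $\xi\cdot\nabla f(x(t))$. ∎

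By Theorem 2.1, the exponent in (a) cannot be less than $n$.

Our last result measures the advantage of curved steps over straight ones in describing the path. The passage from zero counting to derivative bounds is standard in the theory of smooth parametrization (see, for example, [4]).

**Theorem 6.3:** *Let $f$ be a polynomial of degree at most $d\ge2$, let $0<\varepsilon<\frac12$, and put $r=\lceil\log_2(n/\varepsilon)\rceil$. A compact piece of a CSDP with diameter at most $1$ can be cut into at most $(rd)^{c'(n)}$ parts, each within Hausdorff distance $\varepsilon$ of a polynomial arc of degree less than $r$.*

*Proof.* We may assume that the path is not constant. Cut it at the isolated zeros of the polynomials $\partial_if\pm\partial_jf$. On each part one coordinate $s$ has the greatest speed, and we use it as the parameter.

For any other coordinate $y$, the derivative $y^{(j)}(s)$ is a polynomial in $x$ of degree at most $2jd$, divided by $(\partial_sf)^{2j-1}$. By Theorem 6.1, a further $(rd)^{O_n(1)}$ cuts make the signs of all the $y^{(r)}$ and $y^{(r+1)}$ constant.

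On a resulting interval $|y^{(r)}|$ is monotone. At distance $l$ from the ends, take the $r$th difference with step $l/r$ in the direction in which $|y^{(r)}|$ grows. This gives $|y^{(r)}|\le(2r/l)^r$.

The two end portions of parameter length $\varepsilon/n$ can be approximated by points. The rest splits into $O(r)$ intervals, each of length at most $l/(4e)$, where $l$ is its distance from the ends. On such an interval the Taylor polynomial of degree $r-1$ has error at most
$$\frac{(2r/l)^r(l/4e)^r}{r!}\le2^{-r}\le\frac\varepsilon n$$
in each coordinate. ∎

By contrast, the paths of $f=x_1^2+2x_2^2$ include parabolas, which already need order $\varepsilon^{-1/2}$ straight segments.

## 7 Conclusions

We have shown that the steepest descent path of a polynomial obeys a bound of Bézout type. In fixed dimension, the greatest number of non-convex regions it can traverse lies between a constant multiple of $d^n$ and $d^{c'(n)}$. Conditioning affects neither this bound nor the bound on the number of curved arcs needed to describe a piece of the path. For polynomial objectives this gives a precise sense to the expectation in [1] that the continuous path removes the zig-zags caused by ill-conditioning.

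Two questions remain open. One is the true size of the exponent, which may be linear in $n$. The other is algorithmic. Theorem 6.3 shows that a short curvilinear description of the path exists, but it does not show how a search could find one at a cost independent of the conditioning.
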